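# Long split steps in a relaxed CQ–extragradient algorithm, with the exact range for short extragradient steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lohawech, Kaewcharoen and Farajzadeh solve split variational inequality and fixed point problems by alternating a CQ step (step size $\gamma$, relaxation $\mu$) with an extragradient–Mann step (step size $\lambda$, relaxation $\alpha$). The data are a bounded linear operator $A$, a monotone $k$-Lipschitz mapping and two nonexpansive mappings, and they require $\gamma\|A\|^2<1$. We prove that, for constant parameters with $\mu,\alpha\in(0,1)$ and $\lambda k\le(1-\mu)/(1+\mu)$, their algorithm converges weakly to a solution of every consistent problem if and only if
$$(1-\mu)\gamma\|A\|^2<1\qquad\text{and}\qquad\gamma\|A\|^2\le2\mu+\frac{1-\mu}{1-\alpha}.$$
For any $\lambda k<1$, the first inequality suffices when $\alpha$ is close enough to $1$. Thus $\gamma\|A\|^2$ can be arbitrarily large. An example shows that the restriction on $\lambda$ in the characterization cannot be replaced by $\lambda k<1$. For variable parameters with $\gamma_n\|A\|^2\le1+\mu_n$, subject to some further uniform bounds, we characterize convergence by the divergence of two series. The bound $1+\mu_n$ is optimal for freely varying steps.

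**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** Split variational inequality problems; Extragradient methods; CQ algorithms; Sharp step sizes

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$ and let $f:C\to H_1$. The variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
Its solution set is written $\mathrm{VI}(C,f)$. For monotone and $k$-Lipschitz $f$, the classical solver is the extragradient method of Korpelevich [13]. Nadezhkina and Takahashi [16] adapted it to find a solution that is also fixed by a nonexpansive mapping $S:C\to C$:
$$z_n=P_C(x_n-\lambda_nf(x_n)),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nf(z_n)).\tag{1.2}$$

The split feasibility problem of Censor and Elfving [6] asks for $x\in C$ with $Ax\in Q$, where $A:H_1\to H_2$ is bounded and linear and $Q$ is closed and convex. Byrne [4] introduced the CQ algorithm for it, and Xu [25] studied the relaxed form
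$$x_{n+1}=\mu_nx_n+(1-\mu_n)P_C(x_n-\gamma A^*(I-P_Q)Ax_n).\tag{1.3}$$

In the split variational inequality problem (SVIP) of Censor, Gibali and Reich [7], one seeks $x\in\mathrm{VI}(C,f)$ with $Ax\in\mathrm{VI}(Q,g)$. Tian and Jiang [23] solved it by following each CQ step with an extragradient step. In 2018, Lohawech, Kaewcharoen and Farajzadeh [14] added the relaxations of (1.2) and (1.3). For a nonexpansive $T:H_2\to H_2$, their algorithm is
$$\begin{aligned}
y_n&=\mu_nx_n+(1-\mu_n)P_C(x_n-\gamma_nA^*(I-T)Ax_n),\\
z_n&=P_C(y_n-\lambda_nf(y_n)),\\
x_{n+1}&=\alpha_ny_n+(1-\alpha_n)SP_C(y_n-\lambda_nf(z_n)).
\end{aligned}\tag{1.4}$$
Their Theorem 3.1 asserts weak convergence to a point of
$$\Gamma=\{z\in\mathrm{VI}(C,f)\cap\mathrm{Fix}(S):Az\in\mathrm{Fix}(T)\}$$
when $\Gamma\ne\emptyset$ and both $\gamma_n\|A\|^2$ and $\lambda_nk$ stay in a compact subset of $(0,1)$. Later papers on these problems change the iteration, using inertia or adaptive steps, to obtain strong convergence or to treat wider classes of mappings (see [18–20]).

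For (1.4) itself, the best step-size bound we know comes from forward–backward theory. For a $\nu$-inverse strongly monotone mapping, the relaxed forward–backward step is averaged when $\gamma<4\nu$ and the relaxation factor is less than $2-\gamma/(2\nu)$; see Giselsson [12], Bartz, Dao and Phan [2], and Aragón-Artacho and Torregrosa-Belén [1]. For the first line of (1.4), this means
$$\gamma\|A\|^2<1+\mu<2.\tag{1.5}$$
Above $1+\mu$, that line can increase the distance to the unique solution, so Fejér monotonicity is lost.

Recently, Nilsson, Åkerman and Giselsson [17] and Santamaria [21] found exact parameter ranges beyond averagedness for Douglas–Rachford splitting, by using subgradient inequalities in a Lyapunov function. We use the same general idea. The additional difficulty in (1.4) is that an arbitrary nonexpansive mapping and an extragradient mapping act between consecutive CQ steps, and the latter need not be nonexpansive.

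In this paper, we prove convergence of (1.4) with constant parameters beyond (1.5). For $\mu,\alpha\in(0,1)$, the conditions
$$(1-\mu)\gamma\|A\|^2<1,\qquad\gamma\|A\|^2\le2\mu+\frac{1-\mu}{1-\alpha},\qquad\lambda k<1$$
are necessary for convergence on all consistent problems (Theorem 3.4). They are sufficient under any one of three explicit side conditions (Theorem 3.3), and in particular when $\lambda k\le(1-\mu)/(1+\mu)$. Some side condition is needed (Example 3.6), and we do not determine the exact region where all three fail. We also prove a theorem for variable parameters (Theorem 3.1), which corrects and extends [14, Theorem 3.1]. The last section gives applications.

## 2 Preliminaries

In this section, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The set of weak cluster points of $\{x_n\}$ is denoted by $\omega_w(x_n)$.

A mapping $f$ is monotone if $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y$. It is $\nu$-inverse strongly monotone if this inner product is at least $\nu\|f(x)-f(y)\|^2$, and firmly nonexpansive if this holds with $\nu=1$. A mapping is $\beta$-averaged if it equals $(1-\beta)I+\beta T'$ with $T'$ nonexpansive and $\beta\in(0,1)$.

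We use the following standard facts (see [3]).

- The projection satisfies $\langle x-P_Cx,c-P_Cx\rangle\le0$ for $c\in C$.
- For $t\in[0,1]$, $\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$.
- If $S:C\to H$ is nonexpansive, then $I-S$ is $\frac12$-inverse strongly monotone and $\mathrm{Fix}(S)$ is closed and convex. Moreover, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$ (demiclosedness).
- If $f:C\to H$ is monotone and continuous, then $\mathrm{VI}(C,f)$ is the closed convex set of those $x\in C$ with $\langle f(c),c-x\rangle\ge0$ for all $c\in C$ (Minty's lemma).
- If $\lim\|x_n-u\|$ exists for every $u$ in a nonempty set containing $\omega_w(x_n)$, then $\{x_n\}$ converges weakly to a point of that set (Opial's lemma).

The first lemma is well known (see [5]).

**Lemma 2.1** *Let $A:H_1\to H_2$ be nonzero, bounded and linear, and let $T:H_2\to H_2$ be nonexpansive with $A^{-1}\mathrm{Fix}(T)\ne\emptyset$. Then $R=I-\|A\|^{-2}A^*(I-T)A$ is nonexpansive and $\mathrm{Fix}(R)=A^{-1}\mathrm{Fix}(T)$.*

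*Proof* For $e=(I-T)Ax-(I-T)Ax'$ we have
$$2\langle A^*e,x-x'\rangle\ge\|e\|^2\ge\|A\|^{-2}\|A^*e\|^2.$$
This gives $\|Rx-Rx'\|\le\|x-x'\|$. If $Rx=x$ and $Ax'\in\mathrm{Fix}(T)$, then $A^*e=0$, so $e=0$ and $Ax\in\mathrm{Fix}(T)$. The other inclusion is clear. □

The proof of the next lemma follows Monteiro and Svaiter [15] in viewing an extragradient step as an inexact proximal step. Parts (i) and (iii) are classical. Part (ii) will replace nonexpansiveness.

**Lemma 2.2** *Let $f:C\to H$ be monotone and $k$-Lipschitz, and let $\ell=\lambda k\in(0,1)$. For $y\in C$, set $z=P_C(y-\lambda f(y))$ and $t=P_C(y-\lambda f(z))$. Define $z',t'$ from $y'\in C$ in the same way. Then:*

(i) *$\|t-u\|^2\le\|y-u\|^2-(1-\ell^2)\|y-z\|^2$ for $u\in\mathrm{VI}(C,f)$.*

(ii) *$\|t-t'\|^2\le\|y-y'\|^2+2\ell^2(\|y-z\|^2+\|y'-z'\|^2)$.*

(iii) *Let $S:C\to C$ be nonexpansive, and let $(y_j,z_j,t_j)$ be such triples with $\inf\lambda_j>0$. If $y_j\rightharpoonup x$, $y_j-z_j\to0$ and $y_j-St_j\to0$, then $x\in\mathrm{VI}(C,f)\cap\mathrm{Fix}(S)$.*

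*Proof* Since $P_C$ is nonexpansive, $\|t-z\|\le\ell\|y-z\|$. For $c\in C$, the projection inequalities at $t$ and $z$ give
$$\begin{aligned}
\langle y-t-\lambda f(z),c-z\rangle&\le\langle y-t-\lambda f(z),t-z\rangle\\
&\le\lambda\langle f(y)-f(z),t-z\rangle-\|t-z\|^2\\
&\le\ell\|y-z\|\|t-z\|-\|t-z\|^2.
\end{aligned}\tag{2.1}$$

(i) Take $c=u$ and use $\langle f(z),u-z\rangle\le0$. Then
$$\begin{aligned}
\|t-u\|^2-\|y-u\|^2&=\|t-z\|^2-\|y-z\|^2+2\langle y-t,u-z\rangle\\
&\le-\|y-z\|^2+2\ell\|y-z\|\|t-z\|-\|t-z\|^2\\
&\le-(1-\ell^2)\|y-z\|^2.
\end{aligned}$$

(ii) Add (2.1) with $c=z'$ to its primed version with $c=z$. By monotonicity,
$$\langle(t-t')-(y-y'),z-z'\rangle\le\ell^2(\|y-z\|^2+\|y'-z'\|^2)-\|t-z\|^2-\|t'-z'\|^2.$$
The difference $\|t-t'\|^2-\|y-y'\|^2$ equals twice the left side plus
$$\|(t-z)-(t'-z')\|^2-\|(y-z)-(y'-z')\|^2.$$
The last expression is at most $2\|t-z\|^2+2\|t'-z'\|^2$, which proves (ii).

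(iii) We have $y_j-t_j\to0$. Hence $y_j-Sy_j\to0$ and $Sx=x$. By (2.1) and monotonicity,
$$\lambda_j\langle f(c),c-z_j\rangle\ge\langle y_j-t_j,c-z_j\rangle-\|y_j-z_j\|^2\quad\text{for }c\in C.$$
Divide by $\lambda_j$, pass to the limit and apply Minty's lemma. □

The following is a variant of [22, Lemma 3.2].

**Lemma 2.3** *Let $\Gamma$ be nonempty, closed and convex, let $\omega_w(x_n)\subset\Gamma$, and let $\varepsilon_n\to0$. Suppose that $\|x_j-u\|^2\le\|x_n-u\|^2+\varepsilon_n$ for all $j\ge n$ and $u\in\Gamma$. Then $x_n\rightharpoonup z\in\Gamma$, where $z=\lim P_\Gamma x_n$.*

*Proof* Letting first $j$ and then $n$ tend to infinity shows that $\lim\|x_n-u\|$ exists for $u\in\Gamma$. So $x_n\rightharpoonup z\in\Gamma$. With $u_n=P_\Gamma x_n$ and $j\ge n$,
$$\|u_j-u_n\|^2\le\|x_j-u_n\|^2-\|x_j-u_j\|^2\le\|x_n-u_n\|^2-\|x_j-u_j\|^2+\varepsilon_n.$$
Thus $\|x_n-u_n\|$ converges and $\{u_n\}$ is Cauchy, with limit $\bar u$, say. Passing to the limit in $\langle x_n-u_n,z-u_n\rangle\le0$ gives $\bar u=z$. □

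The last lemma treats two kinds of steps with unrelated weights. It is a weighted counterpart of the results of Dye and Reich [10] on unrestricted products.

**Lemma 2.4** *Let $F_1,F_2\subset H$ have a common point, and let $N_1,N_2$ partition $\mathbb N$. Let $u_j\in H$, $\tau_j\in[0,1]$ and $\rho_j\ge0$. Assume, for $i=1,2$:*

(i) *$\|u_{j+1}-u\|\le\|u_j-u\|$ for $j\in N_i$ and $u\in F_i$;*

(ii) *$\|u_{j+1}-u_j\|\le\tau_j\rho_j$ for all $j$, and $\sum_j\tau_j\max\{\rho_j-\varepsilon,0\}<\infty$ for every $\varepsilon>0$;*

(iii) *if $\rho_j\to0$ and $u_j\rightharpoonup u$ along a subsequence in $N_i$, then $u\in F_i$;*

(iv) *$\sum_{j\in N_i}\tau_j=\infty$.*

*Then $\omega_w(u_j)\subset F_1\cap F_2$.*

*Proof* By (i), $\{u_j\}$ is bounded. Call $\sum_{j\in J}\tau_j$ the weight of $J\subset\mathbb N$. If sets $J_n$ have bounded weights and $\min J_n\to\infty$, then (ii) gives $\sum_{j\in J_n}\tau_j\rho_j\to0$. If they are intervals, the diameter of $\{u_j:j\in J_n\}$ therefore tends to zero. If, in addition, $J_n\cap N_i$ has weight at least $1$, then $\min_{J_n\cap N_i}\rho_j\to0$. In this situation (iii) yields
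$$j_n\in J_n,\quad u_{j_n}\rightharpoonup u\quad\Longrightarrow\quad u\in F_i.\tag{2.2}$$

Let a subsequence $\{u_{j_n}\}$ converge weakly to $q$. Apply (2.2) to intervals that start at $j_n$ and have weight in $[2,3]$. After passing to a subsequence and possibly exchanging the labels, we get $q\in F_1$.

Let $K_n$ be the shortest interval starting at $j_n$ for which $K_n\cap N_2$ has weight at least $1$. This weight is at most $2$, so $\varepsilon_n=\sum_{K_n\cap N_2}\tau_j\rho_j\to0$. Choose $l_n\in K_n\cap N_2$ with $\rho_{l_n}\le\varepsilon_n$. We may assume that $u_{l_n}\rightharpoonup q'$, and then $q'\in F_2$. It remains to prove $q=q'$.

This is clear if $[j_n,l_n]$ has weight less than $3$ for infinitely many $n$. Otherwise, for large $n$, it has a subinterval ending at $l_n$ with weight in $[3,4]$, of which $N_1$ carries at least $1$. By (2.2), $q'\in F_1\cap F_2$, so $c=\lim\|u_j-q'\|^2$ exists. Using (i) on $N_1$ and (ii) on $N_2$, we obtain
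$$\|u_{l_n}-q\|\le\|u_{j_n}-q\|+\varepsilon_n.$$
Square, expand about $q'$ and let $n\to\infty$. The result is $c+\|q-q'\|^2\le c-\|q-q'\|^2$, so $q=q'$. □

## 3 Main results

From now on, $C$ is a nonempty closed convex subset of $H_1$, and $A:H_1\to H_2$ is a nonzero bounded linear operator between real Hilbert spaces. The mapping $f:C\to H_1$ is monotone and $k$-Lipschitz with $k>0$. The mappings $S:C\to C$ and $T:H_2\to H_2$ are nonexpansive, and $\Gamma\ne\emptyset$. We write $\Gamma=\Gamma_1\cap\Gamma_2$, where
$$\Gamma_1=C\cap A^{-1}\mathrm{Fix}(T),\qquad\Gamma_2=\mathrm{VI}(C,f)\cap\mathrm{Fix}(S).$$

Let $\mu_n,\alpha_n\in[0,1]$ and $\gamma_n,\lambda_n>0$, and set
$$s_n=\gamma_n\|A\|^2,\qquad\ell_n=\lambda_nk,\qquad a_n=1-\mu_n,\qquad b_n=1-\alpha_n.$$
We call the parameters $(\mu_n,\alpha_n,s_n,\ell_n)$ *admissible* if, for all data as above and every $x_1\in C$, the sequence $\{x_n\}$ generated by (1.4) converges weakly to a point of $\Gamma$.

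We first record the relations used in both convergence proofs. With $R$ from Lemma 2.1, put
$$r_n=x_n-Rx_n,\qquad p_n=P_C(x_n-s_nr_n),\qquad d_n=x_n-p_n,$$
$$h_n=p_n-Rx_n=r_n-d_n,\qquad m_n=s_nr_n-d_n=(s_n-1)d_n+s_nh_n.$$
Then $y_n=\mu_nx_n+a_np_n$, and the projection inequality reads
$$\langle m_n,c-p_n\rangle\ge0\quad\text{for }c\in C.\tag{3.1}$$
For $u\in\Gamma_1$, define
$$q_n=\|x_n-u\|^2-\|Rx_n-u\|^2,\qquad e_n=s_nq_n+2\langle m_n,u-p_n\rangle,$$
so that $e_n\ge s_nq_n\ge0$. We have the identity
$$\Psi_n:=(s_n-1)\|d_n\|^2-s_n\|h_n\|^2=\|p_n-u\|^2-\|x_n-u\|^2+e_n.\tag{3.2}$$
Indeed, with the origin at $u$ and indices omitted, both sides expand to
$$(s-1)\|x\|^2-s\|Rx\|^2-\|p\|^2+2\langle p,(1-s)x+sRx\rangle.$$
Combining (3.2) with $y_n=\mu_nx_n+a_np_n$, and then with $p_n=Rx_n+h_n$, gives
$$\|y_n-u\|^2=\|x_n-u\|^2+a_n\big[(s_n-1-\mu_n)\|d_n\|^2-s_n\|h_n\|^2-e_n\big],\tag{3.3}$$
$$(s_n-1)\|d_n\|^2=(s_n+1)\|h_n\|^2+2\langle h_n,Rx_n-u\rangle+e_n-q_n.\tag{3.4}$$
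Finally, put
$$t_n=P_C(y_n-\lambda_nf(z_n)),\qquad Z_n=b_n(1-\ell_n^2)\|y_n-z_n\|^2.$$
For $\ell_n<1$ and $u\in\Gamma_2$, Lemma 2.2(i) yields
$$\|x_{n+1}-u\|^2\le\|y_n-u\|^2-\alpha_nb_n\|y_n-St_n\|^2-Z_n.\tag{3.5}$$

We begin with variable parameters.

**Theorem 3.1** *Assume that $s_n\le1+\mu_n$ for all $n$, and that*
$$\sup_n(1-\mu_n)s_n<1,\qquad\inf_n\alpha_n>0,\qquad0<\inf_n\ell_n\le\sup_n\ell_n<1.$$
*Then the parameters are admissible if and only if*
$$\sum_n(1-\mu_n)s_n=\infty\quad\text{and}\quad\sum_n(1-\alpha_n)=\infty.\tag{3.6}$$
*In that case, the weak limit of $\{x_n\}$ is $\lim P_\Gamma x_n$.*

*Proof* For necessity, take $H_1=H_2=C=\mathbb R$, $A=I$, $f=0$ and $x_1=1$. If $T=0$ and $S=I$, then $x_{n+1}=(1-a_ns_n)x_n$. If $T=I$ and $S=0$, then $x_{n+1}=\alpha_nx_n$. In both cases $\Gamma=\{0\}$ and all factors are positive, so $x_n\to0$ forces the corresponding series to diverge.

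Now assume (3.6) and fix $u\in\Gamma$. Put
$$\Delta_n=(1+\mu_n-s_n)\|d_n\|^2+s_n\|h_n\|^2+e_n\ge0.$$
By (3.3) and (3.5), $\|x_{n+1}-u\|\le\|y_n-u\|\le\|x_n-u\|$ and
$$\sum_na_n\Delta_n<\infty,\qquad\sum_nb_n\big(\|y_n-z_n\|+\|y_n-St_n\|\big)^2<\infty.\tag{3.7}$$

We claim that, for each $\varepsilon>0$, the ratios $\Delta_n/s_n$ with $\|r_n\|\ge\varepsilon$ have a positive lower bound. Otherwise there is a sequence of such indices, possibly with repetitions, along which $\Delta_n/s_n\to0$, $s_n\to\bar s$ and $\mu_n\to\bar\mu$. Along it, $h_n$, $q_n$, $e_n$ and $(1+\mu_n-s_n)\|d_n\|^2$ tend to zero. By (3.4), so does $(s_n-1)\|d_n\|^2$. Since $(1-\bar\mu)\bar s<1$, the numbers $1+\bar\mu-\bar s$ and $\bar s-1$ cannot both vanish. Hence $d_n\to0$ and $r_n=h_n+d_n\to0$, a contradiction.

The claim and (3.7) give
$$\sum_{\|r_n\|\ge\varepsilon}a_ns_n<\infty\quad\text{for every }\varepsilon>0.\tag{3.8}$$
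Apply Lemma 2.4 to the sequence $x_1,y_1,x_2,y_2,\dots$, with $F_i=\Gamma_i$, with $N_1$ the odd integers, and with
$$\tau_{2n-1}=a_ns_n,\quad\rho_{2n-1}=\|r_n\|,\qquad\tau_{2n}=b_n,\quad\rho_{2n}=\|y_n-z_n\|+\|y_n-St_n\|.$$
Condition (i) follows from (3.3) and (3.5). Since $x_n\in C$, we have $\|d_n\|\le s_n\|r_n\|$. Together with (3.7), (3.8) and the boundedness of $\{r_n\}$, this gives (ii). Condition (iii) follows from the demiclosedness of $I-R$ and Lemma 2.2(iii), and (iv) is (3.6). Thus $\omega_w(x_n)\subset\Gamma$, and Lemma 2.3 completes the proof. □

**Remark 3.2** Theorem 3.1 relates to the earlier results as follows.

(i) As printed, [14, Theorem 3.1] assumes only $\mu_n,\alpha_n\in(0,1)$. The necessity of (3.6) shows that this is not enough. The argument in [14] applies when $\sup\mu_n<1$ and $\{\alpha_n\}$ lies in a compact subset of $(0,1)$, and Theorem 3.1 contains that version.

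(ii) No relation between the two series in (3.6) is required. Their terms may tend to zero at different speeds or have disjoint supports.

We now come to the main theorem, which passes the bound $1+\mu$.

**Theorem 3.3** *Let the parameters be constant, with $\mu\in[0,1)$, $\alpha\in(0,1)$ and*
$$(1-\mu)s<1,\qquad s\le2\mu+\frac{1-\mu}{1-\alpha},\qquad\ell<1.\tag{3.9}$$
*Assume also at least one of the following:*

(a) $4\ell^2(s-1-\mu)<\mu(1-\mu)(1-\ell^2)$;

(b) $(1-\mu)s\,\big(1+4(s-1)^2\big)<1$;

(c) $\dfrac{\alpha}{1-\alpha}\ge\dfrac{2(s-1)}{(1-\mu)(1-(1-\mu)s)}$.

*Then, for every $x_1\in C$, the sequence generated by (1.4) converges weakly to $z=\lim P_\Gamma x_n\in\Gamma$.*

*Proof* By Theorem 3.1, we may assume $s>1+\mu$. Then $\mu>0$, because $as<1$. Define positive numbers $\sigma,\eta,\theta$ by
$$\sigma=s-1-\mu,\qquad\eta=\frac{\sigma}{s-1},\qquad\theta^2=\frac{s\sigma}{(s-1)^2}=1-\frac{1-as}{(s-1)^2}.$$
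We have $\eta,\theta<1$ and $\eta s=\theta\sqrt{s\sigma}$. The second inequality in (3.9) says that $\alpha/b\ge\sigma/a$. Put
$$w_n=y_n-x_{n+1}=b(y_n-St_n),\qquad v_n=x_n-x_{n+1}=ad_n+w_n.$$

In each case we will find numbers $W_n$, independent of $u\in\Gamma$, such that
$$L_n=\|x_n-u\|^2+W_n\ \text{ is nonincreasing},\qquad W_n,\ r_n,\ w_n,\ Z_n\to0.\tag{3.10}$$
This suffices. The limits give $x_n-y_n\to0$, and then $\omega_w(x_n)\subset\Gamma$ by demiclosedness and Lemma 2.2(iii). Lemma 2.3 then applies with $\varepsilon_n=2\sup_{j\ge n}|W_j|$.

*Step 1: a common estimate.* Fix $u\in\Gamma$. By (3.3) and (3.5),
$$\|x_{n+1}-u\|^2-\|x_n-u\|^2\le a\sigma\|d_n\|^2-\frac\alpha b\|w_n\|^2-as\|h_n\|^2-ae_n-Z_n.\tag{3.11}$$
Since $\alpha/b\ge\sigma/a$, the first two terms on the right add up to at most $2\sigma\langle d_n,v_n\rangle-\frac\sigma a\|v_n\|^2$.

For a fixed $n$, write
$$D=d_n-d_{n+1},\qquad J=h_n-h_{n+1},\qquad\rho=Rx_n-Rx_{n+1}.$$
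Then $\|\rho\|\le\|v_n\|$ and
$$p_n-p_{n+1}=v_n-D=\rho+J.\tag{3.12}$$
Taking $c=p_{n+1}$ in (3.1) gives $(s-1)\langle d_n,v_n-D\rangle+s\langle h_n,\rho+J\rangle\le0$. Multiply by $2\eta$, and use $2\langle d_n,D\rangle=\|d_n\|^2-\|d_{n+1}\|^2+\|D\|^2$ and its analogue for $h_n$. This yields
$$2\sigma\langle d_n,v_n\rangle\le\eta(\Psi_n-\Psi_{n+1})+\sigma\|D\|^2-\eta s\|J\|^2-2\eta s\langle h_n,\rho\rangle.$$
Consequently, $V_n=\|x_n-u\|^2+\eta\Psi_n$ satisfies
$$\begin{aligned}
V_{n+1}-V_n\le{}&\sigma\|D\|^2-\eta s\|J\|^2-2\eta s\langle h_n,\rho\rangle\\
&-\frac\sigma a\|v_n\|^2-as\|h_n\|^2-ae_n-Z_n.
\end{aligned}\tag{3.13}$$
Also, by (3.2),
$$V_n\ge(1-\eta)\|x_n-u\|^2.\tag{3.14}$$

*Step 2: descent in case (a).* Put
$$\xi=\frac{\sigma}{a\mu},\qquad\tau=\frac{s-1}{\mu s},\qquad\chi=\frac{4\xi\ell^2}{1-\ell^2}.$$
Then $\xi a=\tau\eta s$. We have $0<\tau<1$ because $as<1$, and $\chi<1$ by (a). From (3.12),
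$$\begin{aligned}
\|y_n-y_{n+1}\|^2&=\mu\|v_n\|^2+a\|\rho+J\|^2-a\mu\|D\|^2\\
&\le\|v_n\|^2+2a\langle J,\rho\rangle+a\|J\|^2-a\mu\|D\|^2.
\end{aligned}$$
Since $v_{n+1}=\alpha(y_n-y_{n+1})+b(St_n-St_{n+1})$, convexity and Lemma 2.2(ii) give
$$\|v_{n+1}\|^2\le\|y_n-y_{n+1}\|^2+\frac{2\ell^2}{1-\ell^2}(Z_n+Z_{n+1}).$$
Hence
$$\xi\big(\|v_{n+1}\|^2-\|v_n\|^2\big)\le\tau\eta s\big(2\langle J,\rho\rangle+\|J\|^2\big)-\sigma\|D\|^2+\frac\chi2(Z_n+Z_{n+1}).$$

Add this to (3.13). The terms in $\|D\|^2$ cancel, and the coefficient of $\|J\|^2$ is negative. The inner products combine to
$$-2\eta s\langle(1-\tau)h_n+\tau h_{n+1},\rho\rangle\le\theta as\big((1-\tau)\|h_n\|^2+\tau\|h_{n+1}\|^2\big)+\theta\frac\sigma a\|v_n\|^2,$$
where we used $\eta s=\theta\sqrt{s\sigma}$ and $\|\rho\|\le\|v_n\|$. Therefore
$$L_n=V_n+\xi\|v_n\|^2-\theta\tau as\|h_n\|^2-\tfrac12Z_n$$
satisfies
$$L_{n+1}-L_n\le-(1-\theta)\Big(as\|h_n\|^2+\frac\sigma a\|v_n\|^2\Big)-ae_n-\frac{1-\chi}{2}(Z_n+Z_{n+1}).\tag{3.15}$$

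*Step 3: a lower bound in case (a).* We show that $L_n\ge0$. Let $M=(s-1)/\mu=1/(1-\eta)$. Then
$$1<M<1/a,\qquad\xi a=\eta M=M-1,\qquad\xi a^2-a\sigma=a^2\eta M.\tag{3.16}$$
Place the origin at $u$ and omit the index $n$. Thus $x=y+ad$, $p=y-\mu d$, and the next iterate is $y-w$. Relations (3.3), (3.2) and (3.5) give, respectively,
$$\begin{aligned}
\|x\|^2-as\|h\|^2&\ge\|y\|^2-a\sigma\|d\|^2,\\
\Psi&\ge-2\langle y,d\rangle+(1-2a)\|d\|^2,\\
-Z&\ge-2\langle y,w\rangle+\|w\|^2.
\end{aligned}$$
Since $L\ge\|x\|^2-as\|h\|^2+\eta\Psi+\xi\|v\|^2-MZ$, it follows that
$$\begin{aligned}
L&\ge\|y\|^2-2\langle y,\eta d+Mw\rangle+\big(\eta(1-2a)-a\sigma\big)\|d\|^2+\xi\|ad+w\|^2+M\|w\|^2\\
&=\|y-\eta d-Mw\|^2+\frac\eta M(1-aM)^2\|d\|^2+\xi(1-aM)\|w\|^2\ge0.
\end{aligned}$$
The equality is checked by comparing coefficients with the help of (3.16).

Summing (3.15), we obtain $h_n,v_n,e_n,Z_n\to0$, and so $q_n\to0$. Then $\{V_n\}$ is bounded above, and $\{x_n\}$ is bounded by (3.14). As $s>1$, (3.4) gives $d_n\to0$. Hence $r_n=h_n+d_n\to0$, $w_n=v_n-ad_n\to0$ and $\Psi_n\to0$. This proves (3.10).

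*Step 4: case (b).* We have $\|D\|^2\le s\|D+J\|^2+\frac{s}{s-1}\|J\|^2$ and $\|D+J\|=\|v_n-\rho\|\le2\|v_n\|$. So (3.13) implies
$$V_{n+1}-V_n\le-\frac\sigma a(1-4as)\|v_n\|^2+2\eta s\|h_n\|\|v_n\|-as\|h_n\|^2-ae_n-Z_n.$$
The quadratic form in $(\|v_n\|,\|h_n\|)$ is negative definite when $1-4as>\theta^2$, which is precisely (b). By (3.14), $\{x_n\}$ is bounded and $h_n,v_n,e_n,Z_n\to0$. As in Step 3, (3.10) follows, now with $L_n=V_n$.

*Step 5: case (c).* Let
$$\Phi_n=2\langle m_n,d_n\rangle+\|d_n\|^2,$$
which is nonnegative by (3.1) with $c=x_n$. This is twice Fukushima's regularized gap function [11] for $s(I-R)$. Adding it to a squared distance is a familiar device for continuous-time projection dynamics (see [24]).

Put $E=r_n-r_{n+1}$, so that $2\langle v_n,E\rangle\ge\|E\|^2$. By (3.1) and (3.12), $\langle m_n,d_{n+1}\rangle\le\langle m_n,d_n-v_n\rangle$. Since $m_{n+1}=m_n+d_n-sE-d_{n+1}$,
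$$\begin{aligned}
\Phi_{n+1}&=2\langle m_n,d_{n+1}\rangle+2\langle d_n-sE,d_{n+1}\rangle-\|d_{n+1}\|^2\\
&\le2\langle m_n,d_n-v_n\rangle+\|d_n-sE\|^2.
\end{aligned}$$
Using $ad_n=v_n-w_n$, we get
$$\begin{aligned}
\Phi_{n+1}-\Phi_n&\le-2\langle m_n,v_n\rangle+\frac sa\big(2\langle w_n,E\rangle-(1-as)\|E\|^2\big)\\
&\le-2a\langle m_n,d_n\rangle-2\langle m_n,w_n\rangle+\frac{s}{a(1-as)}\|w_n\|^2.
\end{aligned}$$
With $\zeta=1-1/s\in(0,1)$, the relation $sh_n=m_n-(s-1)d_n$ gives
$$\sigma\|d_n\|^2-s\|h_n\|^2=-\frac1s\|m_n\|^2+2\zeta\langle m_n,d_n\rangle-\frac{1-as}{s}\|d_n\|^2.$$
Moreover, (c) implies $\frac\alpha b-\frac{s-1}{a(1-as)}\ge\frac{s-1}{a}$. Hence, by (3.11), the nonnegative numbers $L_n=\|x_n-u\|^2+\zeta\Phi_n$ satisfy
$$L_{n+1}-L_n\le-\frac as\|m_n\|^2-2\zeta\langle m_n,w_n\rangle-\frac{s-1}{a}\|w_n\|^2-\frac{a(1-as)}{s}\|d_n\|^2-Z_n.$$
The form in $(m_n,w_n)$ is negative definite, because $\frac as\cdot\frac{s-1}{a}=\zeta>\zeta^2$. Thus $m_n,w_n,d_n,Z_n\to0$. Therefore $\Phi_n\to0$ and $r_n=(m_n+d_n)/s\to0$, which proves (3.10). □

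None of the inequalities in (3.9) can be weakened.

**Theorem 3.4** *Let $\mu\in[0,1)$, $\alpha\in(0,1)$ and $s,\ell>0$ be admissible constant parameters. Then (3.9) holds. Its first two inequalities are necessary even for problems with $f=0$.*

*Proof* In each of the following examples, $A=I$ and $\Gamma=\{0\}$.

First let $H_1=H_2=C=\mathbb R$ and $S=I$. If $T=-I$ and $f=0$, then $x_{n+1}=(1-2as)x_n$, so $as<1$ is necessary. If $T=I$ and $f(x)=kx$, then $x_{n+1}=(1-b\ell+b\ell^2)x_n$, so $\ell<1$ is necessary.

Next let $\sigma=s-1-\mu>0$. Regard $H_1=H_2=\mathbb C$ as a real Hilbert space, and take
$$C=\{\operatorname{Im}\ge0\},\qquad f=0,\qquad Tc=e^{-i\varphi}c,\qquad x=e^{i\varphi},$$
where $0<\varphi<\pi/2$. Put $\varepsilon=1-\cos\varphi$. At the point $x$, with $u=0$, we have
$$Rx=1,\qquad p=1+(s-1)\varepsilon,\qquad h=(s-1)\varepsilon,\qquad|d|^2\ge2\varepsilon.$$
Also $e=0$, since $q=0$, $m$ is imaginary and $p$ is real. By (3.3), $y=\mu x+ap$ satisfies
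$$|y|^2-|x|^2=a\big(\sigma+O(\varepsilon)\big)|d|^2\quad\text{as }\varphi\to0.\tag{3.17}$$

Suppose that the second inequality in (3.9) fails, that is, $\sigma>a\alpha/b$. Since $|y-x|=a|d|$, for small $\varphi$ we get $|y|^2-|x|^2>\frac\alpha b|y-x|^2$. Let $x'=(x-\alpha y)/b$. The identity
$$|x|^2=\alpha|y|^2+b|x'|^2-\frac\alpha b|y-x|^2$$
shows that $|x'|<|y|$. Moreover, $\operatorname{Im}x'=(1-\alpha\mu)(\sin\varphi)/b>0$. Thus $Sc=P_C(x'c/y)$ is a nonexpansive self-mapping of $C$ with $S0=0$ and $Sy=x'$. Starting from $x_1=x$, the algorithm stays at $x\notin\Gamma$ forever. □

**Corollary 3.5** *Let the parameters be constant, with $\mu\in(0,1)$. For $\alpha\in(0,1)$, put $s^*=2\mu+(1-\mu)/(1-\alpha)$.*

(i) *If $\ell\le(1-\mu)/(1+\mu)$, the parameters are admissible if and only if $(1-\mu)s<1$ and $s\le s^*$.*

(ii) *If $(1-\mu)s^*(1+4(s^*-1)^2)<1$, the parameters are admissible if and only if $s\le s^*$ and $\ell<1$.*

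(iii) *Given $\mu,s,\ell$, some $\alpha\in(0,1)$ makes the parameters admissible if and only if $(1-\mu)s<1$ and $\ell<1$. In that case every $\alpha<1$ close enough to $1$ does.*

*Proof* Necessity is Theorem 3.4. For sufficiency in (i), the bound on $\ell$ gives $4\mu\ell^2\le a^2(1-\ell^2)$, and $as<1$ gives $s-1-\mu<\mu^2/a$. Together they imply (a). In (ii), Theorem 3.1 covers $s\le1+\mu$, and (3.9) and (b) hold for $1+\mu<s\le s^*$. In (iii), both $s\le s^*$ and (c) hold for $\alpha$ near $1$. □

For instance, let $\mu=\alpha=0.99$. By (ii), for every $\lambda k<1$ the exact range is $0<\gamma\|A\|^2\le2.98$. The bound in [14] is $1$, and (1.5) gives $1.99$.

The next two examples show that Theorem 3.3 needs a side condition, and that it does not extend to freely varying steps.

**Example 3.6** *Conditions (3.9) alone do not imply admissibility.* Let $\mu=\alpha=\frac12$ and $s=2-\varepsilon^2$, with $\varepsilon>0$ small. Then (3.9) holds for every $\ell<1$. In $H_1=H_2=\mathbb R^3$, take
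$$A=I,\qquad C=\{c:|c_2|\le c_1\},\qquad T=\operatorname{diag}(1,-1,-1),\qquad S=\operatorname{diag}(1,1,0).$$
At $x=(3-2\varepsilon,-1,0)$ we have $p=(3-\varepsilon-\varepsilon^2)(1,1,0)$ and $y=(x+p)/2=(3,1,0)+O(\varepsilon)$. Set
$$\phi=\big(2,\tfrac12,\tfrac13\big),\qquad\psi=(\varepsilon-\varepsilon^2,-\varepsilon-\varepsilon^2,-2\varepsilon),\qquad z=y-\phi.$$
Then $z$ and $y-\psi$ belong to $C$, and $\frac12y+\frac12S(y-\psi)=Tx$.

Let $F$ send $0,y,z,Ty,Tz$ to $0,\phi,\psi,T\phi,T\psi$, respectively. Up to the symmetry $T$, there are six pairs $c,c'$ of these points. As $\varepsilon\to0$, the leading terms of $\langle Fc-Fc',c-c'\rangle-\|Fc-Fc'\|^2$ are as follows.

| $(y,0)$ | $(y,Ty)$ | $(y,Tz)$ | $(z,0)$ | $(z,Tz)$ | $(y,z)$ |
|---|---|---|---|---|---|
| $77/36$ | $5/9$ | $5/18$ | $7\varepsilon/6$ | $2\varepsilon/3$ | $5\varepsilon/6$ |

Fix $\varepsilon$ so small that all six quantities are positive. For $\ell<1$ close to $1$, the mapping $F/\ell$ is then firmly nonexpansive on the five points.

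By Kirszbraun's theorem, a nonexpansive mapping on a subset of a Hilbert space has a nonexpansive extension to the whole space. Applying this to $2F/\ell-I$, we extend $F/\ell$ to a firmly nonexpansive $f$, which is monotone and $1$-Lipschitz. Take $k=1$ and $\lambda=\ell$. Then $0\in\Gamma$, but the algorithm maps $x$ to $Tx$ and, by symmetry, $Tx$ to $x$.

**Example 3.7** *The bound $1+\mu$ is optimal for variable steps.* Let $\mu,\alpha\in(0,1)$ be constant and let $s>1+\mu$. We construct a periodic sequence $s_n\in(0,s]$ that is not admissible.

Use $A,C,f,T,x,y$ from the planar example in Theorem 3.4. By (3.17), we can fix $\varphi$ with $|y|>|x|$. Both points lie in the open upper half-plane. With principal logarithms, $\Lambda=\log x-\log y$ has negative real part, and the compact arc $\{ye^{t\Lambda}:0\le t\le1\}$ lies in the interior of $C$.

For large $N$, let $s_n=s$ if $n\equiv1\pmod N$, and $s_n=N^{-2}$ otherwise. Put
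$$\nu=1-aN^{-2}(1-e^{-i\varphi}),\qquad\omega=\exp\frac{\Lambda-(N-1)\log\nu}{N},\qquad\kappa=\frac{\omega-\alpha}{b}.$$
Then $\kappa=1+\Lambda/(bN)+O(N^{-2})$. So $|\kappa|<1$, the mapping $Sc=P_C(\kappa c)$ is nonexpansive, and $\Gamma=\{0\}$.

Start from $x_1=x$, so that $y_1=y$. For $1\le j\le N$, induction gives
$$y_j=(\nu\omega)^{j-1}y,\qquad x_{j+1}=\omega y_j.$$
Indeed, every point that is projected after $y_1$ in this period lies within $O(1/N)$ of the arc, and so belongs to $C$. Hence $x_{N+1}=\omega^N\nu^{N-1}y=x$. The sequence is periodic and does not tend to $0$.

We close this section with the SVIP.

**Theorem 3.8** *Let $Q\subset H_2$ be nonempty, closed and convex, let $g:H_2\to H_2$ be $\delta$-inverse strongly monotone, and let $\vartheta\in(0,2\delta)$. Suppose that*
$$\Gamma=\{z\in\mathrm{VI}(C,f)\cap\mathrm{Fix}(S):Az\in\mathrm{VI}(Q,g)\}\ne\emptyset.$$
*Let $(\mu_n,\alpha_n,s_n,\ell_n)$ satisfy either the hypotheses of Theorem 3.1 together with (3.6), or the hypotheses of Theorem 3.3. Run (1.4) from $x_1\in C$ with*
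$$T=P_Q(I-\vartheta g),\qquad\gamma_n=\Big(2-\frac{\vartheta}{2\delta}\Big)\frac{s_n}{\|A\|^2},\qquad\lambda_n=\frac{\ell_n}{k}.$$
*Then $x_n\rightharpoonup z=\lim P_\Gamma x_n$.*

*Proof* We have $\mathrm{Fix}(T)=\mathrm{VI}(Q,g)$. The composition of a $\beta_1$-averaged and a $\beta_2$-averaged mapping is averaged with constant $(\beta_1+\beta_2-2\beta_1\beta_2)/(1-\beta_1\beta_2)$ (see [9]). With $\beta_1=\frac12$ and $\beta_2=\vartheta/(2\delta)$, this gives $T=(1-\beta)I+\beta T'$, where $\beta=2\delta/(4\delta-\vartheta)$ and $T'$ is nonexpansive.

Since $\mathrm{Fix}(T')=\mathrm{Fix}(T)$ and $\gamma_n(I-T)=s_n\|A\|^{-2}(I-T')$, Theorem 3.1 or Theorem 3.3 applies to $T'$. □

## 4 Applications

We apply the main results to split common fixed point, zero point, equilibrium and minimization problems. For the first of these, the exact range is obtained without any side condition.

**Theorem 4.1** *Let $\mu\in[0,1)$, $\alpha\in(0,1)$ and $s>0$. Consider the iteration*
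$$\begin{cases}
y_n=\mu x_n+(1-\mu)P_C\big(x_n-s\|A\|^{-2}A^*(I-T)Ax_n\big),\\
x_{n+1}=\alpha y_n+(1-\alpha)Sy_n.
\end{cases}\tag{4.1}$$
*It converges weakly to a point of $\mathrm{Fix}(S)\cap A^{-1}\mathrm{Fix}(T)$, for all data for which this set is nonempty and all $x_1\in C$, if and only if*
$$(1-\mu)s<1\quad\text{and}\quad s\le2\mu+\frac{1-\mu}{1-\alpha}.$$

*Proof* Iteration (4.1) is (1.4) with $f=0$, and it does not depend on $\lambda$. If the two inequalities hold, choose $\ell$ so small that (a) holds and apply Theorem 3.3. The converse is contained in Theorem 3.4. □

In the remaining results, $(\mu_n,\alpha_n,s_n,\ell_n)$ are as in Theorem 3.8, $\lambda_n=\ell_n/k$ and $x_1\in C$.

**Theorem 4.2** *Let $B:H_2\rightrightarrows H_2$ be maximal monotone, let $\vartheta>0$, and suppose that*
$$\Gamma=\{z\in\mathrm{VI}(C,f)\cap\mathrm{Fix}(S):Az\in B^{-1}0\}\ne\emptyset.$$
*Then (1.4), with $T=(I+\vartheta B)^{-1}$ and $\gamma_n=2s_n/\|A\|^2$, converges weakly to $\lim P_\Gamma x_n$.*

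*Proof* The resolvent $T$ is firmly nonexpansive and $\mathrm{Fix}(T)=B^{-1}0$. Apply Theorem 3.1 or Theorem 3.3 to the nonexpansive mapping $2T-I$. □

This proof works for any firmly nonexpansive $T$. It therefore covers equilibrium constraints on $Az$ whenever the resolvent of the bifunction is everywhere defined and firmly nonexpansive with the equilibria as its fixed points, as in the setting of [8].

**Theorem 4.3** *Let $Q\subset H_2$ be nonempty, closed and convex. Let $\phi_1:H_1\to\mathbb R$ and $\phi_2:H_2\to\mathbb R$ be convex and differentiable, with $\nabla\phi_1$ being $k$-Lipschitz and $\nabla\phi_2$ being $\delta$-inverse strongly monotone. Suppose that*
$$\Gamma=\Big\{z\in\mathrm{Fix}(S)\cap\operatorname*{arg\,min}_C\phi_1:Az\in\operatorname*{arg\,min}_Q\phi_2\Big\}\ne\emptyset.$$
*Then the iteration of Theorem 3.8, with $f=\nabla\phi_1$ and $g=\nabla\phi_2$, converges weakly to $\lim P_\Gamma x_n$.*

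*Proof* By convexity, $\nabla\phi_1$ is monotone, and the two sets of minimizers are $\mathrm{VI}(C,\nabla\phi_1)$ and $\mathrm{VI}(Q,\nabla\phi_2)$. The conclusion follows from Theorem 3.8. □

## References

1. Aragón-Artacho, F.J., Torregrosa-Belén, D.: A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes. *Set-Valued Var. Anal.* **30**, 1011–1029 (2022)
2. Bartz, S., Dao, M.N., Phan, H.M.: Conical averagedness and convergence analysis of fixed point algorithms. *J. Glob. Optim.* **82**, 351–373 (2022)
3. Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer, Cham (2017)
4. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **18**, 441–453 (2002)
5. Cegielski, A., Reich, S., Zalas, R.: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450 (2018)
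6. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8**, 221–239 (1994)
7. Censor, Y., Gibali, A., Reich, S.: Algorithms for the split variational inequality problem. *Numer. Algorithms* **59**, 301–323 (2012)
8. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **6**, 117–136 (2005)
9. Combettes, P.L., Yamada, I.: Compositions and convex combinations of averaged nonexpansive operators. *J. Math. Anal. Appl.* **425**, 55–70 (2015)
10. Dye, J.M., Reich, S.: Unrestricted iterations of nonexpansive mappings in Hilbert space. *Nonlinear Anal.* **18**, 199–207 (1992)
11. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program.* **53**, 99–110 (1992)
12. Giselsson, P.: Nonlinear forward-backward splitting with projection correction. *SIAM J. Optim.* **31**, 2199–2226 (2021)
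13. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. *Èkon. Mat. Metody* **12**, 747–756 (1976)
14. Lohawech, P., Kaewcharoen, A., Farajzadeh, A.: Algorithms for the common solution of the split variational inequality problems and fixed point problems with applications. *J. Inequal. Appl.* **2018**, 358 (2018)
15. Monteiro, R.D.C., Svaiter, B.F.: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* **20**, 2755–2787 (2010)
16. Nadezhkina, N., Takahashi, W.: Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings. *J. Optim. Theory Appl.* **128**, 191–201 (2006)
17. Nilsson, M., Åkerman, A., Giselsson, P.: Extending Douglas–Rachford splitting for convex optimization. Preprint (2025)
18. Okeke, C.C., Ugwunnadi, G.C., Jolaoso, L.O.: An extragradient inertial algorithm for solving split fixed-point problems of demicontractive mappings, with equilibrium and variational inequality problems. *Demonstr. Math.* (2022). doi:10.1515/dema-2020-0120
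19. Owolabi, A.O.-E., Alakoya, T.O., Mewomo, O.T.: A self-adaptive inertial extragradient method for a class of split pseudomonotone variational inequality problems. *Open Math.* (2023). doi:10.1515/math-2022-0571
20. Peter, D.O., Mebawondu, A.A., Ugwunnadi, G.C., Pillay, P., Narain, O.K.: Solving quasimonotone split variational inequality problem and fixed point problem in Hilbert spaces. *Nonlinear Funct. Anal. Appl.* **28**, 205–235 (2023)
21. Santamaria, M.: Sharp convergence of extended Douglas–Rachford splitting with variable relaxation. arXiv:2611.29137 (2026)
22. Takahashi, W., Toyoda, M.: Weak convergence theorems for nonexpansive mappings and monotone mappings. *J. Optim. Theory Appl.* **118**, 417–428 (2003)
23. Tian, M., Jiang, B.N.: Weak convergence theorem for a class of split variational inequality problems and applications in a Hilbert space. *J. Inequal. Appl.* **2017**, 123 (2017)
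24. Xia, Y., Leung, H., Wang, J.: A projection neural network and its application to constrained optimization problems. *IEEE Trans. Circuits Syst. I* **49**, 447–458 (2002)
25. Xu, H.K.: Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. *Inverse Probl.* **26**, 105018 (2010)
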